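# A Short Proof that the Maximal-Clique Graph Machine Preserves Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagota's transformation turns a regular expression for a finite language into a graph that can be stored in a Hopfield-style network. His main theorem states that every string of the language is represented by its own *maximal* clique. We give a short proof by assigning to each vertex a nonempty interval of string positions. Adjacent vertices have disjoint intervals, while the vertices of a string cover all positions, so no further vertex can join them. The proof uses only the definition of the transformation. We also give a two-letter counterexample to Jagota's conjecture that concatenation preserves the absence of spurious cliques.

## 1 Introduction

A Hopfield network [3] keeps its memories as stable states. In Jagota's variant [4], the stable states are the maximal cliques of a graph. It is easy to make a memory into a clique by adding edges. The danger is that the edges added for other memories will extend this clique, so that it is no longer stable.

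In [5], Jagota builds a graph $G_\alpha$ from any regular expression $\alpha$ formed by union and concatenation. Theorem 2 of that paper says that no string is lost: each has a maximal clique that spells it. This is the theorem we prove. (The paper's Theorem 1, on network dynamics, is quoted there from [4].)

The proof in [5] is the only one we know, although we have not been able to consult Jagota's later chapter [6] on the same network. It works with three separate non-adjacency conditions. Two of them are carried through a structural induction, with case analyses for concatenation. Maximality is then re-established after each operation by a further three-case argument.

Our simplification is to read the vertex that records the length $n$ of a string as *occupying all positions after $n$*. The three conditions then become one: adjacent vertices never occupy a common position. Concatenation visibly respects this condition, because it joins vertices lying on opposite sides of a cut. Maximality leaves the induction altogether and follows in one sentence.

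We retain from [5] the induction on $\alpha$ and the gluing of two cliques under concatenation. Our reading of the length vertex borrows the familiar convention of padding a string with infinitely many blanks, as on a Turing machine tape. Describing graphs by intersecting or disjoint intervals is also classical [1]. For strings of one fixed length, storage as cliques on symbol-position vertices appears again in the work of Gripon and Berrou [2], where no length vertices are needed.

### Outline

Section 2 recalls the network, only to explain why maximal cliques matter. Section 3 defines the transformation, proves the theorem and gives the counterexample. It can be read by itself. Section 4 concludes.

## 2 Model

To store a simple graph $G$ with $N$ vertices, take one binary unit per vertex. Two distinct units have weight $1$ if they are adjacent and weight $\rho\le -N$ otherwise. The input to a unit is the sum of its weights to the other active units, plus a bias $w_0\in(0,1)$. A state is *stable* if no active unit has negative input and no inactive unit has positive input.

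Let $S$ be the active set. If $x$ is adjacent to all of $S-\{x\}$, its input is at least $w_0>0$. Otherwise its input is at most $\rho+(N-2)+w_0<0$. So $S$ is stable exactly when it is a maximal clique of $G$, as was shown in [4].

## 3 Finite Regular Languages Problem

As in [5], an *expression* $\alpha$ is built from the symbols of an alphabet $\Sigma$ by union ($\cup$) and concatenation ($.$). Its language is denoted by $L_\alpha$.

Our graphs have *letter vertices* $(a,i)$, for $a\in\Sigma$ and $i\ge1$, and *length vertices* $\langle m\rangle$, for $m\ge1$. Vertices with the same name in different graphs are identified. The *string-clique* of a string $s=a_1\cdots a_m$ is the set

$$C(s)=\{(a_1,1),\ldots,(a_m,m),\langle m\rangle\}.$$

This is the only vertex set that spells $s$, and $s$ can be read back from it. The uniqueness required in [5] is therefore automatic, and the definition given there takes the following form.

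**Definition 1** *A graph $G_\alpha$ is* string-preserving *if $C(s)$ is a maximal clique of $G_\alpha$ for every $s\in L_\alpha$.*

### Transformation

The *shift* by $n$ sends $(a,i)$ to $(a,i+n)$ and $\langle m\rangle$ to $\langle m+n\rangle$. We write $X+n$ for the shift of a vertex set or graph $X$. The *join* $A\bowtie B$ is $A\cup B$ together with all edges between a vertex of $A$ and a vertex of $B$. The graph $G_\alpha$ is defined as follows.

1. For $a\in\Sigma$, $G_a$ is the single edge between $(a,1)$ and $\langle1\rangle$.

2. $G_{\alpha\cup\beta}=G_\alpha\cup G_\beta$.

3. For each length vertex $\langle n\rangle$ of $G_\alpha$, let $A_n$ be the subgraph of $G_\alpha$ induced by the neighbors of $\langle n\rangle$, and let $B_n=G_\beta+n$. Then
$$G_{\alpha.\beta}=\bigcup_{\langle n\rangle\in V(G_\alpha)}(A_n\bowtie B_n).$$

This is exactly the transformation of [5, Section 7]. The graphs $A_n$ and $B_n$, their join, and the union are steps (b)i to (b)iv of the algorithm there. The partition-respecting union $\cup^p$ of [5] is ordinary union, since the name of a vertex determines its partition.

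### Example

In $(a.b\cup c).d$, the graph of the first factor has length vertices $\langle1\rangle$ and $\langle2\rangle$. For $n=1$, the vertex $(c,1)$ is joined to the edge $\{(d,2),\langle2\rangle\}$, giving the clique $C(cd)$. For $n=2$, the edge $\{(a,1),(b,2)\}$ is joined to the edge $\{(d,3),\langle3\rangle\}$, giving the clique $C(abd)$.

### Strings as maximal cliques

**Definition 2** *The* span *of $(a,i)$ is $\{i\}$. The* span *of $\langle m\rangle$ is $\{m+1,m+2,\ldots\}$.*

Every span is a nonempty set of positive integers. Shifting a vertex by $n$ translates its span by $n$.

**Theorem 1** (Theorem 2 of [5]) *For every expression $\alpha$, the graph $G_\alpha$ is string-preserving.*

**Proof:** It is enough to show that, in $G_\alpha$,

(a) adjacent vertices have disjoint spans, and

(b) $C(s)$ is a clique for every $s\in L_\alpha$.

Indeed, the spans of the vertices in $C(s)$ cover all the positive integers, so by (a) a vertex adjacent to all of $C(s)$ would have an empty span, which is impossible.

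We prove (a) and (b) by induction on the expression.

*Basis:* The only edge of $G_a$ is $C(a)$, and its ends have spans $\{1\}$ and $\{2,3,\ldots\}$.

*Induction Step:* Assume (a) and (b) for $\alpha$ and $\beta$.

1. Both pass to $G_{\alpha\cup\beta}$, whose edges are exactly those of $G_\alpha$ and $G_\beta$.

2. Consider a piece $A_n\bowtie B_n$ of $G_{\alpha.\beta}$. Edges inside $A_n$ or $B_n$ inherit (a). The spans in $A_n$ avoid the span of $\langle n\rangle$, so they lie in $\{1,\ldots,n\}$. The spans in $B_n$ have been translated by $n$, so they lie in $\{n+1,n+2,\ldots\}$. Hence $A_n$ and $B_n$ share no vertex, and the edges between them also satisfy (a).

   For (b), let $u\in L_\alpha$, $v\in L_\beta$ and $n=|u|$. The clique $C(u)$ contains $\langle n\rangle$, so $C(u)-\{\langle n\rangle\}$ is a clique of $A_n$. Also $C(v)+n$ is a clique of $B_n$. Their union is $C(uv)$, which is therefore a clique of $A_n\bowtie B_n$, and so of $G_{\alpha.\beta}$. $\Box$

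**Remark:** The auxiliary statements of [5] come out of this proof as well. Two distinct vertices have intersecting spans in exactly the three situations below, and (a) forbids an edge in each.

| Pair of vertices | Condition in [5] |
|---|---|
| two length vertices | Fact 1 |
| $(a,i)$ and $\langle m\rangle$ with $i>m$ | *proper-size* |
| two letter vertices at one position | *partition-preserving* |

The proof of Theorem 1 never has to distinguish these situations.

### Finite Regular Languages on the Network - Concluding Remarks

By Theorem 1 and Section 2, every string of $L_\alpha$ gives a stable state of the network storing $G_\alpha$. There may also be *spurious* maximal cliques, which represent no string of $L_\alpha$. Examples assembled from the edges of several stored strings appear in both [5] and [2]. Conjecture 1 of [5] proposes that concatenation creates no spurious clique when neither factor has one. This fails already over two letters.

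**Negative Result 1** *There are expressions $\alpha,\beta$ such that strings and maximal cliques correspond 1-1 in $G_\alpha$ and in $G_\beta$, but not in $G_{\alpha.\beta}$.*

**Example:** Let $\alpha=a\cup b.b$ and $\beta=b\cup a.a$. The graph $G_\alpha$ is the disjoint union of the edge $C(a)$ and the triangle $C(bb)$. Likewise, $G_\beta$ is the disjoint union of the edge $C(b)$ and the triangle $C(aa)$. Neither has a spurious maximal clique.

Now $L_{\alpha.\beta}=\{ab,\ aaa,\ bbb,\ bbaa\}$. By Theorem 1, these four strings give four maximal cliques of $G_{\alpha.\beta}$. Between them they supply all six edges on

$$C(aba)=\{(a,1),(b,2),(a,3),\langle3\rangle\}.$$

| Edges | Supplied by |
|---|---|
| the three among $(a,1),(a,3),\langle3\rangle$ | $C(aaa)$ |
| $\{(a,1),(b,2)\}$ | $C(ab)$ |
| $\{(b,2),(a,3)\}$ | $C(bbaa)$ |
| $\{(b,2),\langle3\rangle\}$ | $C(bbb)$ |

Thus $C(aba)$ is a clique. Its spans cover all positions, so it is maximal by (a). Since $aba\notin L_{\alpha.\beta}$, it is spurious. $\Box$

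## 4 Conclusion

Once a length vertex is taken to stand for the blank tail of a string, Jagota's theorem reduces to two observations: edges join only vertices with disjoint spans, and a string leaves no position free. This proves the theorem for the original transformation and for all expressions built by union and concatenation. The transformation never loses a string, but it can add spurious ones, even when it concatenates two languages that are each stored exactly.
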